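# Optimal Weighting with Full Covariate Balance for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partially linear regression coefficient is the most efficient weighted average derivative of a continuous treatment. In general, however, it is not an average slope of any population's dose-response curve. That interpretation requires weights that produce the same covariate distribution at every dose. We find the most efficient such weights and determine what they cost. The problem is NP-hard in general. In smooth, strictly log-concave designs it has a unique solution, to which two alternating closed-form updates converge. If the generalized propensity score is log-concave in the dose, the efficiency retained is determined, up to absolute constants, by the conditional mean and variance of the treatment. If treatment and covariates are jointly log-concave, it is of order $\sqrt{1-R^2}$ in every dimension, where $R^2$ is the share of treatment variance explained by the covariates. With non-negative weights, removing a single correlation already incurs a cost of the same order.

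Keywords: *Continuous treatment effects; Overlap weights; Dose-response curve; Log-concavity*

## 1 Introduction

A dose-response curve follows one population across different doses. Researchers who summarize a continuous treatment by an average slope usually have such a curve in mind. When overlap is limited they may be willing to choose the population and the doses for the sake of precision, as is common with binary treatments (Crump et al., 2006; Li et al., 2018).

Hines et al. (2023) and Yu (2025, 2026) optimize over all weighted average derivatives. Under homoscedasticity the winner is the partially linear regression (PLR) coefficient $\tau^*$. Yu (2025) notes that distributional balance over a continuum of doses is complex, and defines balance through the weaker condition that the weight be orthogonal to the covariates. For a binary treatment the two notions agree.

For a continuous treatment they do not, and the difference can reverse a sign. Let $D=X+\eta$ with $X$ and $\eta$ independent standard normal, and let $\mathbb E[Y(d)\mid X]=Xd^2-d$. The conditional variance of $D$ is constant, so PLR gives every unit the same total weight. The dose-response curve is $\mathbb E[Y(d)]=-d$, and yet $\tau^*=+1$. The reason is that PLR measures slopes at high doses on some units and slopes at low doses on others.

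In this paper we ask what the optimal weight is when balance is required to hold in full, and how much precision this costs.

Earlier work holds part of the problem fixed. With finitely many treatments, Li and Li (2019) and Goldsmith-Pinkham et al. (2024) optimize the population for prescribed contrasts, and Kallus (2021) does so for policy learning. With a continuous treatment, stabilized weights and their balancing analogues keep the observed margins of dose and covariates (Robins et al., 2000; Fong et al., 2018; Huling et al., 2024; Ai et al., 2026). Trimming as in Branson et al. (2023) lets the retained population change with the dose. We optimize the population and the dose contrast jointly, a non-convex problem that, to our knowledge, has not been studied.

First, we show that full balance is necessary and sufficient for an estimand to be determined by a dose-response curve. If the dose has interval support, $\tau^*$ qualifies only when treatment is independent of the covariates.

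Second, we solve the joint problem in smooth, strictly log-concave designs. Two harmonic-mean equations have exactly one solution, it is the global optimum, and iterating the equations finds it. The proof uses the transport method of McCann (1997) and Cordero-Erausquin (2002). Lacker et al. (2024) and Arnese and Lacker (2024) use this method for product approximations in Kullback–Leibler divergence. Our objective is a variance, and one of its two factors is a signed contrast.

Finally, we determine the cost of balance up to constants that do not depend on the number of covariates. We also treat approximate balance. In log-concave designs, the best efficiency of non-negative weights that leave a correlation of at most $r$ between dose and covariates is of order

$$\min\left\{1,\sqrt{\frac{1-R^2}{1-r^2}}\right\}.$$

Section 2 defines full balance. Section 3 derives the optimal weights and Section 4 their efficiency. Section 5 works out the normal model, and Section 6 concludes. Proofs are in the Appendix.

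## 2 Full Balance for Continuous Treatments

We observe i.i.d. copies of $(Y,D,X)$, with outcome $Y\in\mathbb R$, dose $D\in\mathbb R$ and covariates $X\in\mathbb R^p$. Let $\mu(d,x)=\mathbb E[Y(d)\mid X=x]$, and write

$$e(x)=\mathbb E[D\mid X=x],\qquad \sigma^2(x)=Var(D\mid X=x),$$

$$K=\mathbb E[\sigma^2(X)],\qquad S^2=Var(D),\qquad R^2=1-K/S^2 .$$

### 2.1 Identification

**Assumption 1.**

*a. $Y=Y(D)$ and treatment is unconfounded, so that $\mathbb E[Y\mid D,X]=\mu(D,X)$.*

*b. $D$ has a conditional Lebesgue density $f(d|x)$, the generalized propensity score (GPS). Both $D$ and $Y$ are square integrable.*

*c. $Var(Y\mid D,X)$ is constant, and is normalized to one.*

Hines et al. (2023) and Yu (2025) study the estimands $\mathbb E[\alpha(D,X)Y]$ with $\alpha$ in

$$\mathcal A=\{\alpha\in L_2(P_{D,X}):\ \mathbb E[\alpha D]=1,\ \mathbb E[\alpha\mid X]=0\}.$$

Put $H_\alpha(d,x)=-\mathbb E[\alpha\,1\{D\le d\}\mid X=x]$. For absolutely continuous $\psi$, Fubini's theorem gives

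$$\mathbb E[\alpha\,\psi(D)\mid X=x]=\int H_\alpha(d,x)\,\psi'(d)\,\mathrm dd, \tag{1}$$

provided $\int_0^D|\psi'|$ is conditionally square integrable. The estimand therefore averages $\partial_d\mu$ against the measure

$$W_\alpha(\mathrm dd,\mathrm dx)=H_\alpha(d,x)\,\mathrm dd\,P_X(\mathrm dx),$$

which has total mass one. We call $\alpha$ *non-negatively weighted* if $H_\alpha\ge0$. This is the condition in Lemma 1 of Yu (2025).

The efficiency criterion in these papers is $\mathbb E[\alpha^2]$. Its minimum over $\mathcal A$ is $1/K$, attained by the PLR weight $\alpha^*=(D-e(X))/K$. Accordingly, we define

$$\mathrm{eff}(\alpha)=\frac1{K\,\mathbb E[\alpha^2]}\in(0,1].$$

### 2.2 The Class of Fully Balancing Weights

A *population* is a function $h(x)\ge0$ with $\mathbb E[h(X)]=1$. Its dose-response curve is $m_h(d)=\mathbb E[h(X)\mu(d,X)]$. A *contrast* is a function $\gamma(d)$ with

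$$\int(1+|d|)|\gamma(d)|\,\mathrm dd<\infty,\qquad\int\gamma(d)\,\mathrm dd=0,\qquad\int d\,\gamma(d)\,\mathrm dd=1 .$$

We say that $\alpha\in\mathcal A$ is *fully balancing* if, for some population and contrast,

$$\alpha(d,x)f(d|x)=h(x)\gamma(d)\quad\text{almost everywhere}. \tag{2}$$

Reweighting by $|\alpha|$ then gives the covariates the distribution $hP_X$ at every dose that receives weight. This is the balancing property of Li et al. (2018). With $g(d)=\int_d^\infty\gamma$, we have $H_\alpha=hg$. The estimand is $\int\gamma m_h$, which for Lipschitz $m_h$ equals the average slope $\int g\,m_h'$.

**Proposition 1 (Meaning of Full Balance).** *Let Assumption 1 hold.*

*a. Fix $\alpha\in\mathcal A$ and a population $h$. Over bounded measurable $\mu$, the value $\mathbb E[\alpha\mu]$ is determined by the curve $m_h$ if and only if (2) holds for some contrast $\gamma$.*

*b. If the support of $D$ is an interval, then $\alpha^*$ is fully balancing if and only if $D$ and $X$ are independent.*

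Thus the difficulty in the opening example cannot be removed by attributing $\tau^*$ to some other population chosen from the design.

## 3 Optimal Fully Balancing Weights

### 3.1 Optimization Criterion

For the weight in (2), the criterion becomes

$$V(h,\gamma)=\mathbb E\int\frac{h^2(X)\gamma^2(d)}{f(d|X)}\,\mathrm dd,$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. Each pair with finite $V$ defines a member of $\mathcal A$. Let

$$V^\circ=\inf_{h,\gamma}V(h,\gamma),\qquad \mathrm{eff}^\circ=\frac{1}{KV^\circ}.$$

Either argument can be optimized with the other held fixed. Define

$$i_\gamma(x)=\left(\int\frac{\gamma^2(d)}{f(d|x)}\,\mathrm dd\right)^{-1},\qquad k_h(d)=\left(\mathbb E\,\frac{h^2(X)}{f(d|X)}\right)^{-1}.$$

**Lemma 1.** *Let Assumption 1 hold.*

*a. If $\mathbb E[i_\gamma(X)]>0$, the minimum of $V(\cdot,\gamma)$ is $1/\mathbb E[i_\gamma(X)]$. It is attained only by*

$$h(x)=\frac{i_\gamma(x)}{\mathbb E[i_\gamma(X)]}. \tag{3}$$

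*b. If $\int k_h>0$, let $c_h$ be the mean of the density proportional to $k_h$. The minimum of $V(h,\cdot)$ is $1/\int(u-c_h)^2k_h(u)\,\mathrm du$. It is attained only by*

$$\gamma(d)=\frac{(d-c_h)\,k_h(d)}{\int(u-c_h)^2k_h(u)\,\mathrm du}, \tag{4}$$

*and the resulting $\alpha$ is non-negatively weighted.*

*If the positivity condition in either part fails, the corresponding minimum is infinite.*

Part a is the continuous form of the known optimal population for a given contrast (Li and Li, 2019; Goldsmith-Pinkham et al., 2024). Part b says to take the least squares slope of $m_h$, with doses weighted by a harmonic mean of the GPS. In particular, ruling out negative weights does not change $V^\circ$.

### 3.2 The Optimal Pair

Call a pair with finite $V$ *stationary* if it satisfies both (3) and (4). Every minimizer is stationary. The converse is not automatic, since $V$ is not jointly convex.

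**Assumption 2.** *$(D,X)$ has density $\exp(-\Phi)$ on $\mathbb R^{1+p}$, where $\Phi$ is strictly convex and has a Lipschitz gradient.*

If the GPS depends on $X$ only through an index, so does (3). It is then enough to impose Assumption 2 on the dose and that index.

**Theorem 1 (Optimal Fully Balancing Weight).** *Let Assumptions 1 and 2 hold.*

*a. There is exactly one stationary pair $(h^\circ,\gamma^\circ)$, and it is the unique minimizer of $V$. The distribution $h^\circ P_X$ is log-concave.*

*b. Start from any population with $\int k_h>0$, such as a normalized indicator of a ball, and alternate (4) and (3). The values of $V$ decrease to $V^\circ$. The iterates converge to $h^\circ$ in $L_1(P_X)$ and to $\gamma^\circ$ in $L_1(\mathbb R)$.*

*c. If $\Phi$ is $\lambda$-strongly convex, then every pair with finite $V$ satisfies*

$$V(h,\gamma)\ge V^\circ\exp\left\{\tfrac\lambda2\,\mathcal W_2^2(hP_X,h^\circ P_X)\right\},$$

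*where $\mathcal W_2$ is the quadratic Wasserstein distance.*

The idea is to read a fully balancing weight as a two-arm trial. Write $\gamma=(\nu_+-\nu_-)/\Delta$, where $\nu_+$ and $\nu_-$ are the normalized positive and negative parts of $\gamma$, and $\Delta$ is the difference of their means. The estimand compares a high-dose arm $\nu_+$ with a low-dose arm $\nu_-$ in the population $h$. Convexity appears when two such trials are compared by transporting the population and each arm separately.

### 3.3 When the Design Is Not Log-Concave

Some restriction on the design is needed.

**Proposition 2.** *Computing $V^\circ$ is NP-hard, even when $X$ is uniform on a finite set and each $f(\cdot|x)$ is a step function with rational heights and breakpoints.*

In the designs used for the proof, choosing many units that share many doses amounts to finding a largest complete bipartite subgraph.

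## 4 The Efficiency Cost of Balance

### 4.1 An Overlap Index

The optimal pair depends on the whole GPS. The order of its efficiency, however, depends only on two conditional moments. Define

$$\Omega=\sup_{c\in\mathbb R,\ \ell>0}\ \mathbb E\left[\frac{\sigma^2(X)}{K}\left(\frac{2\ell\,\sigma(X)}{\ell^2+\sigma^2(X)+(e(X)-c)^2}\right)^2\right]. \tag{5}$$

The factor $\sigma^2(X)/K$ is the total weight that PLR gives to a unit. The term in parentheses is at most one, with equality when $(e(X),\sigma(X))=(c,\ell)$. It is the hyperbolic secant of the distance between these two points in the hyperbolic half-plane. So $\Omega$ measures the largest share of PLR weight carried by units whose doses have similar location and scale.

**Theorem 2 (Cost of Full Balance).** *Let Assumption 1 hold.*

*a. If the conditional kurtosis of $D$ given $X$ is at most $\kappa$, then*

$$\mathrm{eff}^\circ\le\frac{\kappa+3}{4}\,\Omega .$$

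*b. Suppose there is $b>0$ such that $f(d|x)\ge b/\sigma(x)$ whenever $|d-e(x)|\le b\sigma(x)$. Then $\mathrm{eff}^\circ\ge c_0b^5\,\Omega$ for an absolute constant $c_0>0$.*

*In particular, if $f(\cdot|x)$ is log-concave for every $x$, then $\mathrm{eff}^\circ/\Omega$ lies between two positive absolute constants.*

The covariate distribution is unrestricted, and the shape of the GPS may vary with $x$. The lower bound uses only contrasts that are linear on a window of doses and zero outside it. Under the conditions of the theorem, a search over the two endpoints of that window therefore solves the problem up to a constant factor.

### 4.2 Log-Concave Designs and Approximate Balance

The cost in Theorem 2 might seem to come from insisting on exact independence. Applied work often checks only weighted correlations. For non-negatively weighted $\alpha$, let $r_\alpha$ be the correlation between $D$ and $e(X)$ under the probability measure $W_\alpha$. Set $r_\alpha=0$ if $e(X)$ is degenerate under $W_\alpha$. Full balance implies $r_\alpha=0$.

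**Theorem 3 (Balance and Efficiency).** *There are absolute constants $0<c_1<C_1<\infty$ with the following property. Let Assumption 1 hold, and let $(D,X)$ have a log-concave density on $\mathbb R^{1+p}$, for any $p$.*

*a. Every non-negatively weighted $\alpha\in\mathcal A$ satisfies*

$$\mathrm{eff}(\alpha)\le C_1\sqrt{\frac{1-R^2}{1-r_\alpha^2}} .$$

*b. For each $r\in[0,1)$ there is a non-negatively weighted $\alpha\in\mathcal A$ with*

$$\mathrm{eff}(\alpha)\ge c_1\min\left\{1,\sqrt{\frac{1-R^2}{1-r^2}}\right\}$$

*such that, under $W_\alpha$, no function of $X$ has absolute correlation above $r$ with $D$. For $r=0$ this weight is fully balancing.*

*c. Consequently,*

$$c_1\sqrt{1-R^2}\ \le\ \mathrm{eff}^\circ\ \le\ C_1\sqrt{1-R^2}. \tag{6}$$

No smoothness or common support is required. The theorem shows that removing the one correlation between $D$ and $e(X)$ costs as much, up to a constant, as balancing the entire covariate distribution. It also shows that the cost does not grow with the number of covariates once $R^2$ is fixed.

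Neither main hypothesis can be dropped.

- *Non-negativity.* In the normal design of Section 5, the signed weight $\alpha=\frac12(3-e^2(X)/v)(D-e(X))$ gives zero weighted covariance between $D$ and $e(X)$. Its efficiency is $2/3$ for every $R^2$.
- *Joint log-concavity.* Take a normal GPS with $e(X)=0$, and let the PLR weight be spread equally over $\sigma(X)\in\{2,4,\dots,2^N\}$. Then $R^2=0$, while Theorem 2 shows that $\mathrm{eff}^\circ$ is of order $1/N$.

## 5 Application: The Normal Generalized Propensity Score

The lottery analyses of Hirano and Imbens (2004) and Yu (2025) use a homoscedastic normal GPS for the log prize. We take the dose on the scale on which its GPS is normal, and suppose in addition that the index is normal. After standardizing,

$$D\mid X\sim N(e(X),1),\qquad e(X)\sim N(0,v),\qquad v=\frac{R^2}{1-R^2}>0 .$$

We compare three fully balancing estimands. The first is the mean slope $\mathbb E[m_1'(D)]$ of the whole population's curve, which corresponds to stabilized weights (Hines et al., 2023, Example 3). The second keeps the whole population and optimizes the contrast. The third optimizes both.

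**Proposition 3.** *In this design:*

*a. The mean slope has efficiency $\{(1+v)(1-3v)\}^{3/2}/(1-v)$ if $R^2<1/4$, and infinite $V$ otherwise.*

*b. The best contrast for the whole population has efficiency $(1-v)^2$ if $R^2<1/2$. Otherwise $V(1,\gamma)=\infty$ for every contrast.*

*c. With $Z,Z'$ independent standard normal,*

$$\max_{0<s<1}\frac{2\sqrt{sv}}{s+v}(1-s)^2\ \le\ \mathrm{eff}^\circ\ \le\ \sqrt{1-R^2}\;\mathbb E\big[Z^2\operatorname{sech}(RZZ')\big]. \tag{7}$$

*The lower bound is attained by $h\propto\exp\{-\frac14(1/s-1/v)e^2(X)\}$, at the maximizing $s$, together with the contrast (4).*

Table 1: Efficiency Relative to the PLR Coefficient

| $R^2$ | Mean slope | Whole population, best contrast | Optimal pair |
|---|---|---|---|
| 0.10 | 0.72 | 0.79 | 0.84–0.86 |
| 0.25 | 0 | 0.44 | 0.68–0.70 |
| 0.50 | 0 | 0 | 0.48–0.51 |
| 0.75 | 0 | 0 | 0.31–0.33 |
| 0.90 | 0 | 0 | 0.18–0.20 |

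*Note: The last column evaluates the two sides of (7) numerically and rounds outward.*

Both sides of (7) equal $1-2R^2+O(R^4)$ as $R\to0$. As $R\to1$, their ratios to $\sqrt{1-R^2}$ tend to about $0.57$ and $0.61$. The explicit normal tilt is therefore close to optimal.

At $R^2=1/2$, no average slope of the whole population's curve has a finite efficiency bound. Choosing the population as well recovers about half the efficiency of PLR, which corresponds to a standard error roughly 1.4 times as large under this criterion.

## 6 Conclusion

For a continuous treatment, orthogonality removes confounding, but it allows the population being studied to change with the dose. Full balance is exactly the condition under which an estimand describes one dose-response curve. We have characterized the best fully balancing weight in smooth, strictly log-concave designs. Across all log-concave designs, full balance retains a share of order $\sqrt{1-R^2}$ of the efficiency of PLR.

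Our results concern efficiency bounds for given weights. The optimal pair depends on the GPS, and we have not analyzed the effect of estimating it. The constants in Theorems 2 and 3 are not optimized.

## A Appendix: Proofs

Note: The constant $C$ may change from line to line. It is absolute except in the proof of Theorem 1. We use the following published facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F2)** A log-concave density on $\mathbb R$ with mean $e$ and standard deviation $\sigma$ is at most $1/\sigma$. It is at least $b/\sigma$ on $[e-b\sigma,e+b\sigma]$, for an absolute $b>0$. Its $m$th absolute central moment is at most $C_m\sigma^m$ (Lovász and Vempala, 2007, Section 5).

**(F3)** If $L\ge0$ has a log-concave survival function, then $\mathbb E L^m\le m!\,(\mathbb EL)^m$ for integers $m\ge1$ (Barlow et al., 1963).

**(F4)** For densities $q,\tilde q$ with finite second moments, the optimal transport map $T$ from $q$ to $\tilde q$ is the gradient of a convex function. It satisfies $q=\tilde q(T)\det\nabla T$, $q$-almost everywhere. Here $\nabla T$ is the almost-everywhere derivative. It is positive semidefinite, and its trace is the absolutely continuous part of the distributional divergence of $T$, which is a non-negative measure (McCann, 1997; Villani, 2003, Chapters 2 and 4).

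### Proof of Proposition 1

*Part a.* Under (2), $\mathbb E[\alpha\mu]=\int\gamma m_h$. Conversely, let $\gamma(d)=\mathbb E[\alpha(d,X)f(d|X)]$, which is a contrast because $\alpha\in\mathcal A$. The surfaces $\mu(d,x)$ and $m_h(d)$ have the same curve. Hence

$$\mathbb E[\alpha\mu]=\mathbb E[\alpha\,m_h(D)]=\mathbb E\int h(X)\gamma(d)\mu(d,X)\,\mathrm dd$$

for every bounded $\mu$, which gives (2).

*Part b.* Under independence, take $h=1$. Conversely, suppose that $(d-e(x))f(d|x)=Kh(x)\gamma(d)$. Multiplying by $d$ and integrating gives $h=\sigma^2/K>0$. So for almost every $x$, the set $\{f(\cdot|x)>0\}$ equals $\{\gamma\ne0\}$ up to a null set, and on this set $\gamma(d)$ has the sign of $d-e(x)$.

If two such points had $e(x)<e(x')$, then $\gamma$ would vanish between these values. The dose would have no mass in that interval but positive mass on both sides, a contradiction. Thus $e$ is constant. Then $f(d|x)$ is proportional to $\gamma(d)/(d-e)$, and so does not depend on $x$. $\square$

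### Proof of Lemma 1

Apply the Cauchy–Schwarz inequality to $1=\int(d-e(x))\gamma(d)\,\mathrm dd$ and to $1=\mathbb E[h]$. This gives

$$i_\gamma(x)\le\sigma^2(x),\qquad k_h(d)\le\mathbb E[1\{h(X)>0\}f(d|X)], \tag{A.1}$$

so the integrals in the lemma are finite. By Tonelli's theorem, $V=\mathbb E[h^2/i_\gamma]=\int\gamma^2/k_h$. If $V<\infty$, then

$$1=(\mathbb Eh)^2\le V\,\mathbb E[i_\gamma],\qquad 1=\Big(\int(d-c_h)\gamma\Big)^2\le V\int(d-c_h)^2k_h .$$

Equality holds exactly at (3) and (4), respectively. The contrast (4) integrates to zero and changes sign once, from negative to positive. Hence $g\ge0$. $\square$

### Proof of Theorem 1

Represent a population by the Lebesgue density $q$ of $hP_X$. Then $V=\iint q^2\gamma^2\exp(\Phi)$. Put

$$A_\gamma(x)=\int\gamma^2(d)\exp\Phi(d,x)\,\mathrm dd,\qquad B_q(d)=\int q^2(x)\exp\Phi(d,x)\,\mathrm dx .$$

Update (3) is $q\propto1/A_\gamma$, and (4) uses $k_h=1/B_q$. We call these updates *best responses*. Both $A_\gamma$ and $B_q$ are log-convex, by Hölder's inequality.

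**Step 1: Envelopes.** Since $\Phi$ is convex and $\exp(-\Phi)$ is integrable, $\Phi$ is bounded below and grows at least linearly. Let $M$ be the Lipschitz constant of $\nabla\Phi$. A gradient step of size $1/M$ shows that $|\nabla\Phi|^2\le2M(\Phi-\inf\Phi)$. Hence, for each $a>0$,

$$|\Phi(z')-\Phi(z)|\le\tfrac16\Phi(z)+C_a\qquad\text{whenever }|z-z'|\le a. \tag{A.2}$$

Suppose $V(q,\gamma)\le V_0$, and let $\alpha$ be the associated weight. Constants in this step depend only on $\Phi$ and $V_0$. By Cauchy–Schwarz, we can choose $a$ so that the complement of $\{|D|\le a,|X|\le a\}$ contributes at most $1/2$ to $\mathbb E|\alpha D|$. Since $\mathbb E[\alpha D]=1$,

$$\int_{|x|\le a}q(x)\,\mathrm dx\ \cdot\int_{|d|\le a}|d\,\gamma(d)|\,\mathrm dd\ \ge\tfrac12 .$$

The two factors are at most $1$ and $(V_0\mathbb ED^2)^{1/2}$, so each is bounded below. Applying Cauchy–Schwarz to each factor and using (A.2) gives

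$$\frac1{A_\gamma(x)}\le C\exp\{-\tfrac56\Phi(0,x)\},\qquad \frac1{B_q(d)}\le C\exp\{-\tfrac56\Phi(d,0)\}. \tag{A.3}$$

The denominators in (3) and (4) are at least $1/V_0$. Also $\int d^2k_h\ge1/V_0$, and $\int d^4k_h\le\mathbb ED^4$ by (A.1). So $\int k_h$ is bounded below and $|c_h|\le C$. The best responses $\bar q$ to $\gamma$ and $\bar\gamma$ to $q$ therefore satisfy

$$\bar q(x)\le C\exp\{-\tfrac56\Phi(0,x)\},\qquad|\bar\gamma(d)|\le C(1+|d|)\exp\{-\tfrac56\Phi(d,0)\}. \tag{A.4}$$

For functions obeying (A.4), inequality (A.2) bounds the integrand of $B$ by $C\exp\{-\Phi(0,x)/2\}$, locally uniformly in $d$. It bounds the integrand of $A$ by $C(1+d^2)\exp\{-\Phi(d,0)/2\}$, locally uniformly in $x$. Since $\nabla\Phi$ grows at most linearly, $A$ and $B$ are then finite, positive and continuously differentiable under the integral sign. This applies in particular to every stationary pair.

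**Step 2: Limits of the iteration are stationary.** Let $\gamma_m$ be the best response to $q_m$, and $q_{m+1}$ the best response to $\gamma_m$. The values of $V$ decrease to some $V_\infty\ge1/K$. The bounds (A.3) and (A.4) hold uniformly for $m\ge1$.

The convex functions $\log A_{\gamma_m}$ are thus pointwise bounded. By Rockafellar (1970, Theorem 10.9), every subsequence has a further subsequence along which $q_m$ converges pointwise to some $q$.

Dominated convergence along this subsequence shows that $q$ is a density and that $B_{q_m}\to B_q$. It then shows that $\gamma_m$ converges to the best response $\gamma$ to $q$, and that $A_{\gamma_m}\to A_\gamma$. The convergence of $q_m$ and $\gamma_m$ also holds in $L_1$. Passing to the limit in the two minimum values of Lemma 1 gives

$$V(q,\gamma)=V_\infty=\min_{\tilde q}V(\tilde q,\gamma).$$

Hence $(q,\gamma)$ is stationary.

**Step 3: A stationary pair beats every other pair.** Let $(q,\gamma)$ be stationary, with value $V$ and center $c=c_h$. Then

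$$q=V/A_\gamma,\qquad\gamma=V\cdot(d-c)/B_q .$$

In particular, $q$ is positive and log-concave. Define the probability density $\pi=q^2\gamma^2\exp(\Phi)/V$. Its marginals are $q(x)$ and $\varrho(d)=(d-c)\gamma(d)$. Differentiating the expressions for $q$ and $\varrho$ gives

$$\int\pi\,\nabla_x\Phi\,\mathrm dd=-\nabla q,\qquad\int\pi\,\partial_d\Phi\,\mathrm dx=2\gamma-\varrho' . \tag{A.5}$$

Let $(\tilde q,\tilde\gamma)$ be any pair with finite value $\tilde V$. For any function $\psi$,

$$\iint\tilde q\,|\tilde\gamma|\,|\psi|\le(\tilde V\,\mathbb E\psi^2)^{1/2}.$$

So $\tilde q$ and $|\tilde\gamma|$ have moments of all orders, and the same holds for $q$ and $|\gamma|$.

Write $\gamma=(\nu_+-\nu_-)/\Delta$ and $\tilde\gamma=(\tilde\nu_+-\tilde\nu_-)/\tilde\Delta$ as in Section 3.2. Let $T$ transport $q$ to $\tilde q$ as in (F4). Let $U$ be the increasing transport of $\nu_+$ to $\tilde\nu_+$ on $(c,\infty)$, and of $\nu_-$ to $\tilde\nu_-$ on $(-\infty,c)$. Changing variables in each arm gives

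$$\frac{\tilde V}{V}=\frac{\Delta^2}{\tilde\Delta^2}\ \mathbb E_\pi\exp\Big\{\Phi(U(d),T(x))-\Phi(d,x)-\log U'(d)-\log\det\nabla T(x)\Big\}. \tag{A.6}$$

Set $\xi=U(d)-d$ and $\zeta=T(x)-x$. These functions and $\nabla\Phi$ have moments of all orders under $\pi$. By convexity,

$$\mathcal D:=\Phi(U,T)-\Phi-\xi\,\partial_d\Phi-\zeta\cdot\nabla_x\Phi\ge0 .$$

Apply $\log t\le t-1$ to $U'$ and to the eigenvalues of $\nabla T$. The exponent in (A.6) is then at least

$$\mathcal D+(\xi\,\partial_d\Phi-\xi')+(\zeta\cdot\nabla_x\Phi-\operatorname{div}\zeta). \tag{A.7}$$

We next show that

$$\int q\operatorname{div}\zeta\le-\int\zeta\cdot\nabla q,\qquad\int\varrho\,\xi'\le-\int\varrho'\xi . \tag{A.8}$$

For a smooth, compactly supported $\chi\ge0$, (F4) gives $\int\chi q\operatorname{div}T\le-\int T\cdot\nabla(\chi q)$. Let $\chi\uparrow1$ with bounded gradients that tend to zero. Use monotone convergence on the left. On the right use dominated convergence, noting that $|T||\nabla q|$ is integrable by (A.5). Subtracting the corresponding equality for the identity map gives the first inequality.

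For the second, argue in the same way on each half-line, with cutoffs satisfying $|\chi'|\le C(1+|d-c|^{-1})$. The cutoff error vanishes because $\varrho/|d-c|=|\gamma|$ and $|\gamma U|$ is integrable. These arguments also show that $\operatorname{div}\zeta$ and $\xi'$ are $\pi$-integrable.

By (A.5) and (A.8), the mean of (A.7) under $\pi$ is at least

$$\mathbb E_\pi\mathcal D+2\int\gamma\,\xi=\mathbb E_\pi\mathcal D+2\Big(\frac{\tilde\Delta}{\Delta}-1\Big).$$

Jensen's inequality in (A.6) now yields

$$\log\frac{\tilde V}{V}\ \ge\ \mathbb E_\pi\mathcal D+2\Big(\frac{\tilde\Delta}{\Delta}-1-\log\frac{\tilde\Delta}{\Delta}\Big)\ \ge\ \mathbb E_\pi\mathcal D\ \ge\ 0 .$$

If $\tilde V=V$, strict convexity forces $\xi=0$ and $\zeta=0$ almost everywhere, so the two pairs coincide.

A stationary pair is therefore the unique minimizer. Step 2 shows that one exists, which proves part a. It also shows that every subsequence of the iterates has a further subsequence converging to this pair, which proves part b. Under strong convexity, $\mathbb E_\pi\mathcal D\ge\frac\lambda2\int|\zeta|^2q=\frac\lambda2\mathcal W_2^2(q,\tilde q)$, which proves part c. $\square$

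### Proof of Proposition 2

Take a bipartite graph with $m$ left vertices and $n$ right vertices. Let $\beta$ be the largest number of edges in a complete bipartite subgraph. Computing $\beta$ is NP-hard (Peeters, 2003).

Put $\epsilon=1/(10mn)$. Partition $[1,1+\epsilon]$ into equal intervals $I_1,\dots,I_n$, and $[0,\epsilon]$ into equal intervals $J_1,\dots,J_m$. Let $X$ be uniform on the left vertices. Given $X=i$, spread mass $1/n$ uniformly on $I_j\cup(-I_j)$ for each neighbor $j$ of $i$. Spread the remaining mass uniformly on $J_i$.

Let $h$ have support $G$, and let $N$ be the set of common neighbors of $G$. Then $k_h$ vanishes outside $[0,\epsilon]$ and the intervals $\pm I_j$, $j\in N$. By (A.1),

$$\int(d-c_h)^2k_h\le\int d^2k_h\le(1+\epsilon)^2\frac{|G||N|}{mn}+\epsilon^2 .$$

If $h$ is constant on $G$, then $k_h$ puts mass $|G|/(mn)$ symmetrically on each set $I_j\cup(-I_j)$, $j\in N$. In that case $\int(d-c_h)^2k_h\ge|G||N|/(mn)$. Lemma 1 gives $\beta\le mn/V^\circ<\beta+\frac12$, so $V^\circ$ determines $\beta$. $\square$

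### Proof of Theorem 2

By Lemma 1, $\mathrm{eff}^\circ=\sup_\gamma\mathbb E[i_\gamma(X)]/K$.

*Part a.* Fix $\gamma$ with $\mathbb E[i_\gamma]>0$, and let $\ell=1/\int|\gamma|$. By Cauchy–Schwarz and the kurtosis bound, the density $\ell|\gamma|$ has a finite second moment. Let $c$ be its mean and $s^2$ its variance. From $1=\int(d-c)\gamma\le s/\ell$ we get $s\ge\ell$.

Suppressing $x$, we have, wherever $i_\gamma>0$,

$$\frac{\sigma^2+\ell^2+(e-c)^2}{\ell}\le\int|\gamma(d)|\,\{\sigma^2+(d-e)^2\}\,\mathrm dd\le\left(\frac{(\kappa+3)\sigma^4}{i_\gamma}\right)^{1/2}.$$

The second step is Cauchy–Schwarz with weight $f(d|x)$. Solving for $i_\gamma$ and taking expectations gives the claim.

*Part b.* Note that $b\le1$. Let $P^*$ be the law of $(e(X),\sigma(X))$ under the population $\sigma^2/K$. Consider a cell

$$Q(a,s)=[a-bs/2,\ a+bs/2)\times[s,2s).$$

With $t=bs/2$, take the contrast $\gamma(d)=\frac{3}{2t^3}(d-a)1\{|d-a|\le t\}$, for which $\int\gamma^2=3/(2t^3)$. For units in the cell, $f\ge b/\sigma$ on the support of $\gamma$. Hence

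$$i_\gamma\ge\frac{b^4s^3}{12\sigma}\ge\frac{b^4\sigma^2}{96}.$$

It follows that $P^*(Q)\le96\,b^{-4}\,\mathrm{eff}^\circ$ for every cell.

Now fix $(c,\ell)$. Tile the half-plane by the cells $Q(c+mbs,s)$ with $s=2^j\ell$ and $j,m\in\mathbb Z$. On such a cell, the squared term in (5) is at most

$$\frac{16s^2\ell^2}{(s^2+\ell^2+m^2b^2s^2/4)^2}.$$

Comparison with an integral bounds the sum over $m$ by $Cb^{-1}2^j(1+4^j)^{-3/2}$, which is summable over $j\in\mathbb Z$. Therefore $\Omega\le Cb^{-5}\,\mathrm{eff}^\circ$.

The last statement of the theorem follows from (F2). $\square$

### Proof of Theorem 3

Rescale $D$ so that $K=1$. Then $S=(1-R^2)^{-1/2}\ge1$. The following lemma is what makes the constants independent of dimension.

**Lemma A.1.** *Let $(D,X)$ have a log-concave density, with $K=1$. For integers $m\ge1$, $\Lambda\ge1$ and $c\in\mathbb R$,*

$$\mathbb E[\sigma^m(X)]\le C_m,\qquad\mathbb E\left[\frac{\sigma^m(X)}{\{\Lambda^2+(e(X)-c)^2\}^2}\right]\le\frac{C_m}{S\Lambda^3},$$

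*where $C_m$ depends only on $m$.*

*Proof.* Write the density as $\exp(-\Phi)$, with $\Phi$ convex and possibly infinite. Let $Z$ be $\Phi(D,X)$ plus an independent standard exponential variable. Then $(D,X,Z)$ has the log-concave density $\exp(-z)1\{\Phi(d,x)\le z\}$. Given $(X,Z)$, the dose is uniform on an interval. Its length $L=L(X,Z)$ is concave on the support, because the epigraph of $\Phi$ is convex.

By (F1), $L$ has a log-concave survival function. Also $\mathbb EL^2/12=\mathbb E\,Var(D\mid X,Z)\le K=1$. Hence (F3) gives $\mathbb EL^m\le C_m$.

For fixed $x$, the intervals are nested in $z$. So on the event $\{L\le u\}$ the dose lies in a fixed interval of length at most $u$, and (F2) gives

$$P(L\le u\mid X)\le u/\sigma(X). \tag{A.9}$$

Thus $\sigma(X)\le2\,\mathbb E[L\mid X]$, and the first claim follows from Jensen's inequality.

Next, tilt the law of $(D,X,Z)$ by $L^m/\mathbb EL^m$. The tilted law is log-concave. Let $\tilde c$ and $\tilde S$ be the mean and standard deviation of $D$ under it. By Chebyshev's inequality, Cauchy–Schwarz, (F3) and (F2),

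$$\frac34\le\frac{\mathbb E[L^m1\{|D-\tilde c|\le2\tilde S\}]}{\mathbb EL^m}\le\left((2m)!\,\frac{4\tilde S}{S}\right)^{1/2}.$$

So $\tilde S\ge S/C_m$, and by (F1) and (F2) the tilted density of $D$ is at most $C_m/S$. Consequently,

$$\mathbb E[L^m\psi(D)]\le\frac{C_m}{S}\int\psi\qquad\text{for all }\psi\ge0 . \tag{A.10}$$

By (A.9) and Chebyshev's inequality, the event $\{L>\sigma/2,\ |D-e|\le2\sigma\}$ has probability at least $1/4$ given $X$. On this event,

$$\Lambda^2+(D-c)^2\le(2+32L^2)\{\Lambda^2+(e-c)^2\}.$$

Therefore

$$\frac{\sigma^m}{\{\Lambda^2+(e-c)^2\}^2}\le4\,\mathbb E\left[\frac{(2L)^m(2+32L^2)^2}{\{\Lambda^2+(D-c)^2\}^2}\,\Big|\,X\right].$$

Take expectations, and apply (A.10) with exponents $m$, $m+2$ and $m+4$. Since $\int(\Lambda^2+u^2)^{-2}\mathrm du=\pi/(2\Lambda^3)$, the second claim follows. $\square$

*Part a.* Write $W=W_\alpha$ and $V=\mathbb E\alpha^2$. By (1), Cauchy–Schwarz and (F2), for $j\in\{0,2,4\}$,

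$$\int H_\alpha(d,X)(d-e)^j\,\mathrm dd=\frac{\mathbb E[\alpha(D-e)^{j+1}\mid X]}{j+1}\le C\sigma^{j+1}\,\mathbb E[\alpha^2\mid X]^{1/2}. \tag{A.11}$$

Let $c$ and $S_W^2$ be the mean and variance of $D$ under $W$. They are finite, since $\mathbb E_WD^2=\mathbb E[\alpha D^3]/3$. Define

$$t^2=\mathbb E_W(D-e)^2,\qquad\Lambda=\max(1,t,S_W),\qquad\delta^2=\Lambda^2+(e-c)^2 .$$

Then $\mathbb E_W\delta^2\le\Lambda^2+2t^2+2S_W^2\le5\Lambda^2$.

For $j\in\{0,4\}$, inequality (A.11), Cauchy–Schwarz and Lemma A.1 give

$$\mathbb E_W\big[(D-e)^j\delta^{-2}\big]\le C\big(V\,\mathbb E[\sigma^{2j+2}\delta^{-4}]\big)^{1/2}\le C\Big(\frac{V}{S\Lambda^3}\Big)^{1/2}.$$

On the other hand, Cauchy–Schwarz under $W$ gives

$$1\le\mathbb E_W\delta^2\cdot\mathbb E_W\delta^{-2},\qquad t^4\le\mathbb E_W\delta^2\cdot\mathbb E_W[(D-e)^4\delta^{-2}].$$

Combining these bounds, $\max(1,t)^8\le CV\Lambda/S$.

The best linear predictor of $D$ from $e(X)$ under $W$ does at least as well as $e(X)$ itself. Hence $(1-r_\alpha^2)S_W^2\le t^2$, and $\Lambda\le\max(1,t)/\sqrt{1-r_\alpha^2}$. It follows that $V\ge S\sqrt{1-r_\alpha^2}/C$, which is the claim.

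*Part b.* We have $\mathbb E\sigma^2=1$ and $\mathbb E\sigma^4\le C$. By the Paley–Zygmund inequality, $P(\sigma\ge1/2)\ge1/C$. By Markov's inequality, there is then an absolute constant $M$ such that

$$G=\{x:\ \tfrac12\le\sigma(x)\le M,\ |e(x)-\mathbb ED|\le MS\}$$

has probability at least $1/C$.

Take $b$ from (F2) and put $\ell=b/4$. Let $\bar e(x)=\ell\lfloor e(x)/\ell\rfloor$. For $x\in G$, we have $f(d|x)\ge b/M$ whenever $|d-\bar e(x)|\le\ell$.

On $G$, the values of $\bar e$ lie among at most $CS$ consecutive grid points. Fix an integer $j\ge1$ and group these points into blocks of $j$. For some block, the set $G_j$ of $x\in G$ with $\bar e(x)$ in that block satisfies $P(G_j)\ge\min(1,j/S)/C$.

Let $g_0(u)=\frac3{4\ell}(1-u^2/\ell^2)_+$, and set

$$\alpha(d,x)=-\frac{g_0'(d-\bar e(x))\,1\{x\in G_j\}}{P(G_j)\,f(d|x)} .$$

Then $\alpha\in\mathcal A$, $\mathbb E\alpha^2\le C/P(G_j)$, and

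$$H_\alpha(d,x)=g_0(d-\bar e(x))\,1\{x\in G_j\}/P(G_j)\ge0 .$$

Under $W_\alpha$, the dose is $\bar e(X)$ plus an independent error of variance $\ell^2/5$. The variance of $\bar e(X)$ is at most $(j-1)^2\ell^2/4$. So the correlation $\rho$ of $D$ with any function of $X$ satisfies

$$(1-\rho^2)^{-1}\le1+\tfrac54(j-1)^2\le(2j-1)^2 .$$

Choose the largest $j$ with $2j-1\le(1-r^2)^{-1/2}$. Then $|\rho|\le r$ and $j\ge\frac13(1-r^2)^{-1/2}$, which gives the efficiency bound. If $r=0$, then $j=1$ and $\bar e$ is constant on $G_1$, so (2) holds.

*Part c.* The lower bound is part b with $r=0$. By Lemma 1, the infimum defining $V^\circ$ may be taken over non-negatively weighted pairs. These have $r_\alpha=0$, so part a gives the upper bound. $\square$

### Proof of Proposition 3

Let $\phi_s$ be the $N(0,s)$ density. A Gaussian integral gives

$$\left(\int\frac{\phi_s(u)}{\phi_1(d-u)}\,\mathrm du\right)^{-1}=\begin{cases}(1-s)\,\phi_{1-s}(d),&s<1,\\ 0,&s\ge1.\end{cases} \tag{A.12}$$

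*Parts a and b.* For $h=1$, the function $k_h$ is (A.12) with $s=v$. Part b follows from Lemma 1. The mean slope has $\gamma=-\phi_{1+v}'$. For this contrast, $\int\gamma^2/k_h$ equals $(1-v)\{(1+v)(1-3v)\}^{-3/2}$ when $v<1/3$, and is infinite otherwise.

*Part c.* The stated population satisfies

$$h^2\phi_v=\frac{s+v}{2\sqrt{sv}}\,\phi_s .$$

Equation (A.12) and Lemma 1 then give the lower bound.

For the upper bound, apply Theorem 1 to $(D,e(X))$. The design is invariant under a change of both signs, so uniqueness implies that $\gamma^\circ$ is odd. At $e(x)=u$, we therefore have

$$\frac1{i_{\gamma^\circ}(x)}=\exp(u^2/2)\int\frac{\gamma^\circ(d)^2\cosh(du)}{\phi_1(d)}\,\mathrm dd\ \ge\ \frac{\exp(u^2/2)}{\mathbb E[Z^2\operatorname{sech}(Zu)]} .$$

The inequality is Cauchy–Schwarz applied to $\int d\,\gamma^\circ(d)\,\mathrm dd=1$. Finally, $\exp(-u^2/2)\phi_v(u)=\sqrt{1-R^2}\,\phi_{R^2}(u)$. Integrating the resulting bound on $i_{\gamma^\circ}$ against $\phi_v$ gives the upper bound in (7). $\square$
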